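# TRAINING AN UNDERSPECIFIED TEACHER'S FEATURES CAN PROVABLY HURT ITS STUDENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Analyses of weak-to-strong generalization in two-layer networks usually give the teacher a random, frozen first layer. We ask what happens to the student when the teacher is instead the most accurate network of its width.

The student can become polynomially worse. For ReLU networks on $\mathbb S^{d-1}$ with $d$ even, and even polynomial targets of degree at most $k$, we determine the worst-case exponent of the student's error for random, optimally trained and arbitrary first layers. When $d=4$, random and trained teachers of width $M$ both have error of order $M^{-2}$. Up to logarithms, the student of the random teacher reaches $M^{-4}$. For $k\ge4$, the student of the trained teacher reaches only $M^{-3-15/(2k+9)}$ in the worst case, whatever its stopping time. Training moves neurons away from directions where they are of little use, and the error left there is smooth enough for the student to copy. The proofs do not assume Gaussian universality.

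## 1 INTRODUCTION

Burns et al. (2023) observed that a strong model trained on a weak model's labels can surpass its supervisor. Medvedev et al. (2025) proved this for random feature networks. The paper *Provable Weak-to-Strong Generalization via Overspecified Students and Underspecified Teachers* (Anonymous, n.d.) studies teachers too small to represent the target. Two aspects of that paper motivate ours:

- (**O1**) Its theory freezes the teacher's first layer at random. Its ReLU example, with $d=4$ and an even polynomial target, relies on this randomness through a Gaussian universality assumption.
- (**O2**) Its MNIST experiment trains both layers, and finds that more capable teachers produce better students.

The obvious way to make a teacher of fixed width more capable is to train its first layer. A finite ReLU network remains underspecified for a polynomial target even then. *Is the best teacher of a given width also the better one to learn from?*

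Existing rates do not settle this. For random ReLU teachers, Medvedev et al. (2025) show that the student's error is at most the teacher's error to the power $1.49$. Oliveira & Paquette (2026) obtain the optimal power $2$ for pure harmonic targets as $d\to\infty$. Both exponents assume Gaussian universality, and neither applies to neurons that depend on the target. Our contributions are as follows.

- We find the exact worst-case exponent for students of optimally trained teachers. The improvement is quadratic if $3k<2d+1$. If $3k>2d+1$, every optimally trained teacher is, on some targets, polynomially worse to learn from than a random teacher.
- We show that leaving a vanishing fraction of the neurons random restores the quadratic rate up to logarithms.
- We prove that the student improves polynomially on every teacher with an optimal output layer, and find the sharp exponent.
- For any activation, we bound the student's error by what the teacher would gain from one more neuron, up to a logarithm. The exponent in this bound is also sharp.

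## 2 RELATED WORK

**Theory of Weak-to-Strong Generalization.** The closest works are the three discussed above. We use the student of Medvedev et al. (2025), who also prove that such a student can at best square the error of any least-squares teacher. Oliveira & Paquette (2026) find nonquadratic rates when different harmonic degrees need incompatible stopping times. Our obstruction is different: it occurs on targets for which a random teacher does give the quadratic rate. Wu et al. (2026) derive scaling laws for random feature ridge regression, and Awano & Suzuki (2026) study feature learning by the student.

**Knowledge Distillation.** A more accurate teacher need not be a better supervisor. Cho & Hariharan (2019) observed this empirically, and Li & Cai (2026) study it for weak supervisors. We show that minimizing the teacher's own population loss can cause this reversal at the level of rates.

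**Approximation Theory.** Improving a Galerkin approximation by smoothing is classical (Sloan, 1976; Bramble & Schatz, 1977). Our local estimate is the zeros lemma of Duchon (1978) and Narcowich et al. (2005). Combining it with bump functions on an adaptive cover follows Krieg & Sonnleitner (2021). Equidistribution of error is familiar from free-knot splines (de Boor, 1973), and Lemma B.3 is an analogue of the increment bounds for optimal quantizers of Graf et al. (2012). The teacher's rate is known for well-spread neurons (Liu et al., 2025; Mao & Xu, 2025). Our main results concern the student.

## 3 PROBLEM SETUP AND PRELIMINARIES

**Notations.** Fix even integers $d,k\ge2$. Integrals, volumes, $\langle\cdot,\cdot\rangle$, the $L^2$ norm $\|\cdot\|$ and the $L^1$ norm $\|\cdot\|_1$ use the uniform probability measure on $\mathbb S^{d-1}$. The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants depending only on $d$ and $k$. "Large $M$" means $M\ge M_0(d,k)$. Put

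$$\nu=\frac{d+2}{2},\qquad n=2d+1,\qquad \alpha=\frac{d+2}{d-1},\qquad \beta=(\alpha+1)\Big(1+\frac{5}{n+2k}\Big).$$

Then $\alpha+1=n/(d-1)$, and $\beta<2\alpha$ exactly when $3k>n$. By parity, $3k\ne n$.

**Groundtruth Model.** Let $\sigma(y)=\max\{y,0\}$, and let $\phi_u(x)=|u^\top x|/2$ be the even part of a neuron. On even functions define

$$Ta=\int a(u)\,\phi_u\,du .$$

The self-adjoint operator $T$ multiplies spherical harmonics of even degree $\ell$ by a number $\mu_\ell\ne0$, with $\mu_0>0$ (Lemma C.1). The class $\mathcal F_k$ consists of the targets $f^*=Ta$, where $a$ is an even polynomial of degree at most $k$ and $1\le\sup|a|\le2$. Up to scale, these are all nonzero even polynomials of degree at most $k$ on the sphere. They satisfy $1\lesssim\|f^*\|\le1$.

**Teacher Model.** A teacher of width $M$ is a ReLU network with a linear skip connection,

$$f_{\mathsf{TE}}(x)=v^\top x+\sum_{z\in Z}w_z\,\sigma(z^\top x),\qquad Z\subset\mathbb S^{d-1},\quad 1\le|Z|\le M.$$

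Given $Z$, the weights $(v,w)$ minimize $\mathcal E_{\mathsf{TE}}=\mathcal E(Z)=\|f^*-f_{\mathsf{TE}}\|^2$. Since $f^*$ is even, $f_{\mathsf{TE}}$ is its orthogonal projection onto $\operatorname{span}\{\phi_z:z\in Z\}$.

Let $\mathcal E^*(M)=\inf_{|Z|\le M}\mathcal E(Z)$. A teacher of width $M$ is **trained** if $\mathcal E(Z)\le\mathcal E^*(M-1)$, so that no narrower network beats it. This includes every global minimizer over both layers. For large $M$ it also includes all sufficiently accurate approximate minimizers (Lemma B.3), so trained teachers exist whether or not the infimum is attained.

**Student Model and Learning Dynamics.** The student is an infinitely wide ReLU network with uniformly random features. Its output layer starts at zero and follows gradient flow on the teacher's labels. Its kernel acts on even functions as $\Lambda=T^2$. After a constant rescaling of time,

$$f_{\mathsf{ST}}(t)=(I-e^{-t\Lambda})f_{\mathsf{TE}},\qquad \mathcal E_{\mathsf{ST}}(t)=\|f^*-f_{\mathsf{ST}}(t)\|^2 .\tag{1}$$

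Our upper bounds use the stopping time $\tau=\lambda_*^{-1}\log(2/\mathcal E_{\mathsf{TE}})$, where $\lambda_*$ is the least $\mu_\ell^2$ over even $\ell\le k$. Our lower bounds hold at every time.

## 4 THEORETICAL CHARACTERIZATION OF THE STUDENT'S ERROR

Section 4.1 compares random and trained teachers, and Section 4.2 treats general teachers. Section 4.3 outlines the argument. Complete proofs are in Appendices A–C.

### 4.1 RANDOM AND TRAINED FIRST LAYERS

We begin with the baseline.

**Theorem 4.1** (Random neurons). *Let $f^*\in\mathcal F_k$ and let $M$ be large.*

*(1) If $Z$ consists of $M$ independent uniform points, then*

$$\mathbb E\,\mathcal E_{\mathsf{TE}}\asymp M^{-\alpha},\qquad \mathbb E\,\mathcal E_{\mathsf{ST}}(\tau)\lesssim M^{-2\alpha}\log^2M .$$

*(2) Let $1\le N\le M/2$. If $Z$ consists of the neurons of a trained teacher of width $M-N$ and $N$ independent uniform points, then*

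$$\mathcal E_{\mathsf{TE}}\le\big(1+O(N/M)\big)\mathcal E^*(M),\qquad \mathbb E\,\mathcal E_{\mathsf{ST}}(\tau)\lesssim (MN)^{-\alpha}\log^2M .$$

The next two theorems are our main result.

**Theorem 4.2** (Upper bound for trained teachers). *For every $f^*\in\mathcal F_k$ and every trained teacher of large width $M$,*

$$\mathcal E_{\mathsf{TE}}\asymp M^{-\alpha},\qquad \mathcal E_{\mathsf{ST}}(\tau)\lesssim M^{-\min\{2\alpha,\beta\}}\log^2M .$$

**Remark 1:** Since $\min\{2\alpha,\beta\}>\alpha+1$, the student beats the best network of width $M$ by more than a factor $M$. If $3k<n$, the exponent is $2\alpha$, which is optimal by the quadratic lower bound of Medvedev et al. (2025). Here that bound reads $\mathcal E_{\mathsf{ST}}(t)^{1/2}\ge\|f^*\|-\|f_{\mathsf{TE}}\|\ge\mathcal E_{\mathsf{TE}}/2$.

**Theorem 4.3** (Lower bound for trained teachers). *Suppose $3k>2d+1$, and let $M$ be large.*

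*(1) There is $s=s(M)\in(0,1]$ such that, for the target with $a(u)=u_1^k+s^k$, every trained teacher of width $M$ gives*

$$\inf_{t\ge0}\mathcal E_{\mathsf{ST}}(t)\gtrsim M^{-\beta}.$$

*(2) For the fixed target with $a(u)=u_1^k$, every trained teacher of width $M$ gives*

$$\inf_{t\ge0}\mathcal E_{\mathsf{ST}}(t)\gtrsim M^{-\beta'},\qquad \beta'=(\alpha+1)\Big(1+\frac{d+6}{n+2k}\Big).$$

**Remark 2:** By part (1), $\beta$ is the exact worst-case exponent over $\mathcal F_k$. Theorem 4.1 is uniform over $\mathcal F_k$, so on the same target a random teacher yields a student better by a factor $\gtrsim M^{2\alpha-\beta}/\log^2M$. As $k$ grows, $2\alpha-\beta$ tends to $3/(d-1)$.

Part (2) gives the reversal for a target independent of $M$, because $\beta'<2\alpha$ whenever $6k>(2d+1)(d+3)$. For $d=4$, the reversal holds for $k\ge4$ in part (1) and for $k\ge12$ in part (2).

**Remark 3:** The damage can be avoided at almost no cost to the teacher. With $N=\lceil M/\log M\rceil$, Theorem 4.1(2) gives a teacher within a factor $1+o(1)$ of optimal whose student has error $M^{-2\alpha}$ up to logarithms.

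### 4.2 ARBITRARY FIRST LAYERS AND ACTIVATIONS

**Theorem 4.4** (Arbitrary first layer). *Let $p=1+\frac{d+3}{2k+d+3}$. For every $f^*\in\mathcal F_k$ and every $Z$,*

$$\mathcal E_{\mathsf{ST}}(\tau)\lesssim\mathcal E_{\mathsf{TE}}^{\,p}\log^2(2/\mathcal E_{\mathsf{TE}}).$$

*Conversely, there are targets in $\mathcal F_k$ and teachers with arbitrarily small $\mathcal E_{\mathsf{TE}}$ for which $\inf_t\mathcal E_{\mathsf{ST}}(t)\gtrsim\mathcal E_{\mathsf{TE}}^{\,p}$.*

**Remark 4:** The upper bound covers every stationary point of training both layers, including poor local minima, because the loss is convex in the output weights.

Let $G=\mathcal E(Z)-\inf_u\mathcal E(Z\cup\{u\})$ be the gain available from one more neuron.

**Theorem 4.5** (Any activation). *Take any input distribution and any random neurons $\phi_u\in L^2$ with $\mathbb E_u\|\phi_u\|^2\le1$. Let $\Lambda=\mathbb E_u[\phi_u\otimes\phi_u]$. Suppose that $\|f^*\|\le1$ and that $f^*$ lies in the span of eigenfunctions of $\Lambda$ with eigenvalues at least $\lambda_*>0$. If the teacher is the projection of $f^*$ onto any finitely many neurons, then the student (1) satisfies*

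$$\mathcal E_{\mathsf{ST}}(t)\le 2e^{-2\lambda_*t}+2tG .$$

**Remark 5:** For small $G$, optimizing $t$ gives error $O(\lambda_*^{-1}G\log(1/G))$. Trained ReLU teachers have $G\lesssim M^{-\alpha-1}$ by Lemma B.3, and $\beta\to\alpha+1$ as $k\to\infty$. Hence no bound of order $G^{1+c}$ with a fixed $c>0$ holds for all polynomial targets.

### 4.3 PROOF SKETCH

We identify $u$ with $-u$, so even functions, balls and $Z$ live on the projective space $\mathbb P$. Define

$$r=f^*-f_{\mathsf{TE}},\qquad b=Tr,\qquad\text{so that}\quad b(u)=\langle r,\phi_u\rangle .$$

Let $\mathcal H=TL^2(\mathbb P)$, with inner product $[\psi,\psi']=\langle T^{-1}\psi,T^{-1}\psi'\rangle$, and let $\mathcal H_Z=\{\psi\in\mathcal H:\psi|_Z=0\}$.

**Lemma 4.6** (Representation of teacher error). *We have $b\in\mathcal H_Z$, and $[b,\psi]=\int a\psi$ for all $\psi\in\mathcal H_Z$. Moreover,*

$$\mathcal E(Z)=\|b\|_{\mathcal H}^2=\int ab=\max_{\psi\in\mathcal H_Z}\Big(2\int a\psi-\|\psi\|_{\mathcal H}^2\Big).$$

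**Lemma 4.7** (Bounds on student error). *We have $\mathcal E_{\mathsf{ST}}(\tau)\le(1+\tau)^2\|b\|_1^2$. If $\int a\ge0$ and $\int b\ge0$, then $\mathcal E_{\mathsf{ST}}(t)\gtrsim\min\{\int a,\int b\}^2$ for every $t$.*

The teacher pays for $b$ with weight $a$, while the student pays for it without that weight. A trained teacher therefore tolerates a large $b$ where $a$ is small. We make this precise in three steps.

1. A neuron is worth $\epsilon\asymp M^{-\alpha-1}$ at every large width.
2. Balls of a suitable size near $\{u_1=0\}$ each carry error $\gtrsim\epsilon$. Otherwise some of their neurons could be deleted too cheaply.
3. Testing against $b/a$ turns this error into a lower bound on $\int b$. This is a bias in the teacher's mean, which early stopping cannot remove.

## 5 CONCLUSION

Weak-to-strong generalization survives any choice of the teacher's first layer, but its rate depends on that choice. The choice that is best for the teacher can be polynomially worse for the student than a random one.

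The sharp results require even $d$, where the inner product of $\mathcal H$ is local. Odd $d$ remains open, as does the gap between $\beta$ and $\beta'$ for the fixed target. All results concern population training and an infinitely wide student, and we report no experiments.

## A DEFERRED PROOFS FOR ARBITRARY TEACHERS

Let $\delta(u)$ be the geodesic distance from $u$ to $Z$ in $\mathbb P$. Write

$$A_B=\sup_B|a|,\qquad \|\psi\|_{\nu,\Omega}^2=\sum_{j\le\nu}\int_\Omega|\nabla^j\psi|^2,\qquad \mathcal E=\mathcal E(Z).$$

The constants $\theta$ and $\rho_0$ come from Lemma C.3. Balls are closed and have radius at most $\rho_0$. A *hole* is a ball whose interior misses $Z$. Appendix C collects the standard facts used below.

### A.1 TEACHER MODEL

*Proof of Lemma 4.6.* Since $(Tg)(u)=\langle g,\phi_u\rangle$, the operator $T$ maps the orthogonal complement of the teacher's span isometrically onto $\mathcal H_Z$. The residual $r$ lies in this complement. For $\psi=Tg\in\mathcal H_Z$,

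$$[b,\psi]=\langle r,g\rangle=\langle Ta,g\rangle=\int a\psi .$$

Taking $\psi=b$ and completing the square give the remaining claims. $\square$

**Lemma A.1** (Holes carry error). *If a ball $B$ of radius $h$ contains a hole of radius $\gtrsim h$, then*

$$\|b\|_{\nu,B}^2\gtrsim A_B^2h^n,\qquad \sup_B|b|\gtrsim A_Bh^{d+2}.$$

*Proof.* Take a smooth $\chi\ge0$ supported in the interior of the hole, equal to $1$ on the concentric ball of half the radius, with $|\nabla^j\chi|\lesssim h^{-j}$. Then $\psi=\chi a\in\mathcal H_Z$. Lemmas 4.6 and C.2 give

$$[b,\psi]=\int\chi a^2\gtrsim A_B^2h^{d-1},\qquad |\nabla^j\psi|\lesssim A_Bh^{-j}\quad(j\le2\nu).$$

By Lemma C.1, we have both

$$[b,\psi]\lesssim\|b\|_{\nu,B}\,A_Bh^{-3/2}\qquad\text{and}\qquad [b,\psi]=\int b\,T^{-2}\psi\lesssim A_Bh^{-3}\sup_B|b|.$$

Comparing each with the lower bound proves the lemma. $\square$

**Lemma A.2** (Adaptive cover). *If $\max\delta>\theta\rho_0$, then $\mathcal E\gtrsim1$. Otherwise $\mathbb P$ has a cover of bounded overlap by balls $B_i$ of radii $h_i$ with $\max_{B_i}\delta=\theta h_i$. Each $B_i$ contains a hole of radius $\theta h_i/2$. With $A_i=A_{B_i}$,*

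$$\mathcal E\asymp\sum_iA_i^2h_i^n,\qquad \|b\|_1^2\lesssim\mathcal E\sum_ih_i^n .\tag{2}$$

*In both cases,*

$$\|b\|_1^2\lesssim\mathcal E\int\delta^{d+2},\qquad \mathcal E\lesssim\int\delta^{d+2}.\tag{3}$$

*Proof.* In the first case there is a hole of radius $\theta\rho_0$, so $\mathcal E\gtrsim1$ by Lemmas A.1 and C.2. Also $\int\delta^{d+2}\gtrsim1$ and $\|b\|_1^2\le\mathcal E\le1$, which gives (3).

In the second case, fix $u$. The continuous function $h\mapsto\max_{B(u,h)}\delta-\theta h$ is positive for small $h>0$, because $Z$ is finite. It is nonpositive at $\rho_0$, so it has a positive root $h(u)$. Besicovitch's covering theorem extracts a subcover of bounded overlap from the balls $B(u,h(u))$.

Take $y\in B_i$ with $\delta(y)=\theta h_i$. Choose $y'$ within distance $\theta h_i/2$ of $y$ such that $B(y',\theta h_i/2)\subset B_i$. This ball is a hole. Moreover $\delta\ge\theta h_i/4$ on $B(y',\theta h_i/4)$, so

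$$\sum_ih_i^n\lesssim\int\delta^{d+2}.$$

Summing Lemma A.1 over the cover gives $\mathcal E\gtrsim\sum_iA_i^2h_i^n$. Lemma C.3 gives $\int_{B_i}|b|\lesssim h_i^{n/2}\|b\|_{\nu,B_i}$. By Cauchy–Schwarz and bounded overlap,

$$\|b\|_1\lesssim\Big(\mathcal E\sum_ih_i^n\Big)^{1/2},\qquad \mathcal E=\int ab\lesssim\Big(\mathcal E\sum_iA_i^2h_i^n\Big)^{1/2}.$$

This proves (2), and (3) follows because $A_i\le2$. $\square$

**Lemma A.3** (Weighted positivity). *There is $\eta=\eta(d,k)\in(0,\theta\rho_0]$ with the following property. Let $0<s\le1$, $q=u_1^k+s^k$ and $\Sigma=\{|u_1|\le s\}$. If $\max\delta\le\eta s$, then for every target*

$$\int\frac aq\,b\gtrsim s^{-k}\|b\|_{\nu,\Sigma}^2 .$$

*Proof.* For $j\le\nu$ we have $|\nabla^ju_1^k|\lesssim|u_1|^{\max\{k-j,0\}}\le s^{-j}q$. The chain rule therefore gives

$$|\nabla^jq^\gamma|\lesssim s^{-j}q^\gamma\qquad\text{for }\gamma\in\{\tfrac12,-\tfrac12,-1\}.\tag{4}$$

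Put $g=q^{-1/2}b\in\mathcal H_Z$. Apply Lemma C.3 on a cover of bounded overlap by balls of radius $\eta s/\theta$. With constants independent of $\eta$, this gives

$$\|\nabla^ig\|\lesssim(\eta s)^{\nu-i}\|g\|_{\mathcal H}\qquad(i\le\nu).\tag{5}$$

Let $D^j$ be the operators of Lemma C.1. By the Leibniz rule and (4),

$$D^j(q^{\pm1/2}g)=q^{\pm1/2}\big(D^jg+R_j^\pm\big),\qquad |R_j^\pm|\lesssim\sum_{i<j}s^{i-j}|\nabla^ig| .$$

By (5), $\|R_j^\pm\|\lesssim\eta\|g\|_{\mathcal H}$. The factors $q^{1/2}$ and $q^{-1/2}$ cancel in the integral formula of Lemma C.1. Since $b/q\in\mathcal H_Z$,

$$\int\frac aq\,b=[b,b/q]=[q^{1/2}g,q^{-1/2}g]\ge(1-C\eta)\|g\|_{\mathcal H}^2 .$$

Choose $\eta\le1/(2C)$. Finally, $|\nabla^jb|\lesssim q^{1/2}\sum_{i\le j}s^{i-j}|\nabla^ig|$, and $q\le2s^k$ on $\Sigma$. Thus (5) gives $\|b\|_{\nu,\Sigma}^2\lesssim s^k\|g\|_{\mathcal H}^2$. $\square$

### A.2 STUDENT MODEL

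*Proof of Lemma 4.7.* By (1),

$$f^*-f_{\mathsf{ST}}(t)=e^{-t\Lambda}f^*+(I-e^{-t\Lambda})r .\tag{6}$$

The second term has norm at most $t\|\Lambda r\|=t\|Tb\|\le t\|b\|_1$. At time $\tau$, the first has norm at most $\mathcal E/2=\frac12\int ab\le\|b\|_1$. This proves the upper bound.

The mean of (6) equals

$$e^{-t\mu_0^2}\,\mu_0\int a+\big(1-e^{-t\mu_0^2}\big)\mu_0^{-1}\int b .$$

This is a convex combination of $\mu_0\int a$ and $\mu_0^{-1}\int b$, and its square is at most $\mathcal E_{\mathsf{ST}}(t)$. $\square$

### A.3 PROOF OF THEOREM 4.4

*Upper bound.* By Lemma 4.7 it suffices to show $\|b\|_1^2\lesssim\mathcal E^p$. This is immediate if $\mathcal E\gtrsim1$, so we may use the cover of Lemma A.2.

Let $y=\mathcal E^{1/(2k+d+3)}$. By (2), the balls with $A_i\ge y^k$ contribute $\lesssim\mathcal Ey^{-2k}=y^{d+3}$ to $\sum_ih_i^n$. By Lemma C.2, the other balls have $h_i\lesssim y$ and total volume $\lesssim y$, so they also contribute $\lesssim y^{d+3}$. Hence (2) gives $\|b\|_1^2\lesssim\mathcal Ey^{d+3}=\mathcal E^p$.

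*Lower bound.* Take $s$ small and $a=u_1^k+s^k$. Choose $\asymp s^{-(d-2)}$ disjoint balls of radius $\eta s/2$ centered on $\{u_1=0\}$. Let $Z$ be a finite $\gamma$-net of the complement of their interiors, where $\gamma\le\eta s/2$ and $\gamma^{d+2}\le s^{2k+d+3}$. Then $\max\delta\le\eta s$.

The chosen balls are holes inside $\Sigma$, so Lemma A.1 gives

$$\|b\|_{\nu,\Sigma}^2\gtrsim s^{-(d-2)}s^{2k+n}=s^{2k+d+3}.$$

The cover balls that meet a chosen ball have $h_i\lesssim s$, $A_i\lesssim s^k$ and total volume $\lesssim s$. All other cover balls have $h_i\le\gamma/\theta$. Thus (2) gives $\mathcal E\lesssim s^{2k+d+3}$.

Lemma A.3 yields $\int b\gtrsim s^{k+d+3}$. Since $\int a\gtrsim1$, Lemma 4.7 gives $\mathcal E_{\mathsf{ST}}(t)\gtrsim s^{2k+2d+6}\gtrsim\mathcal E^p$ for every $t$. $\square$

### A.4 PROOF OF THEOREM 4.5

Let $g_u$ be the component of $\phi_u$ orthogonal to the teacher's span. If $g_u\ne0$, adding the neuron $u$ lowers the error by $\langle r,\phi_u\rangle^2/\|g_u\|^2$. If $g_u=0$, then $\langle r,\phi_u\rangle=0$. In both cases,

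$$\langle r,\phi_u\rangle^2\le G\|g_u\|^2 .\tag{7}$$

Averaging over $u$ gives $\langle r,\Lambda r\rangle\le G$. Since $(1-e^{-y})^2\le y$ for $y\ge0$, the second term of (6) has squared norm at most $tG$. The first has norm at most $e^{-\lambda_*t}$. $\square$

## B DEFERRED PROOFS FOR RANDOM AND TRAINED TEACHERS

### B.1 TECHNICAL LEMMAS FOR THE TEACHER MODEL

**Lemma B.1** (Adding a neuron). *Whenever the cover of Lemma A.2 exists,*

$$\sup_{B_i}|b|\lesssim G^{1/2}h_i^{3/2},\qquad A_i^2h_i^n\lesssim G,\qquad G\gtrsim\mathcal E^{n/(d+2)}.$$

*Proof.* For $u\in B_i$, Lemma C.3 applied to $Tg_u\in\mathcal H_Z$ gives

$$\|g_u\|^2=(Tg_u)(u)\lesssim h_i^{3/2}\|g_u\| .$$

With (7), this proves the first claim. Comparing it with $\sup_{B_i}|b|\gtrsim A_ih_i^{d+2}$ from Lemma A.1 proves the second.

Since $A_i\le2$ and $d+2\le n$, we have $A_i^2h_i^{d+2}\lesssim(A_i^2h_i^n)^{(d+2)/n}$. By (2),

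$$\mathcal E\lesssim G^{(d+2)/n}\sum_ih_i^{d-1}\lesssim G^{(d+2)/n}.\qquad\square$$

**Lemma B.2** (Deleting neurons). *There are constants $c_1,C_1>0$ such that, for every $Z$ and every ball $B$ of radius $h$, at least one of the following holds.*

*(I) $\|b\|_{\nu,B}^2\ge c_1A_B^2h^n$.*

*(II) Some $Z'$ with $|Z'|\le|Z|-2$ satisfies $\mathcal E(Z')\le\mathcal E(Z)+C_1\big(A_B^2h^n+\|b\|_{\nu,B}^2\big)$.*

*Proof.* The ball $B$ has a $\theta h$-net of at most $N_0=N_0(d)$ points. If the concentric ball $\frac12B$ contains at most $N_0+1$ points of $Z$, it contains a hole of radius $\gtrsim h$. Then Lemma A.1 gives (I).

Otherwise, form $Z'$ by deleting $Z\cap\frac12B$ and adding the net. Then $|Z'|\le|Z|-2$. Take a smooth $\chi$ supported in $B$ and equal to $1$ on $\frac12B$, with $|\nabla^j\chi|\lesssim h^{-j}$. Put $X=A_Bh^{n/2}+\|b\|_{\nu,B}$, where $b$ still refers to $Z$.

Let $\psi\in\mathcal H_{Z'}$. Lemma C.3, applied to $Z'$, gives $\sup_B|\psi|\lesssim h^{3/2}\|\psi\|_{\nu,B}$ and $\|\chi\psi\|_{\nu,B}\lesssim\|\psi\|_{\nu,B}$. Also $(1-\chi)\psi\in\mathcal H_Z$. By Lemmas 4.6 and C.1,

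$$\Big|\int a\psi-[b,\psi]\Big|=\Big|\int a\chi\psi-[b,\chi\psi]\Big|\lesssim X\|\psi\|_{\nu,B}\lesssim X\big(X+\|\psi-b\|_{\mathcal H}\big).$$

Therefore

$$2\int a\psi-\|\psi\|_{\mathcal H}^2\le\mathcal E(Z)-\|\psi-b\|_{\mathcal H}^2+CX\big(X+\|\psi-b\|_{\mathcal H}\big)\le\mathcal E(Z)+C'X^2 .$$

The maximum of the left side over $\psi$ is $\mathcal E(Z')$, which proves (II). $\square$

**Lemma B.3** (Value of a neuron). *Uniformly over $\mathcal F_k$, for every large $M$,*

$$\mathcal E^*(M)\asymp M^{-\alpha},\qquad \mathcal E^*(M)-\mathcal E^*(M+1)\asymp M^{-\alpha-1}.$$

*Proof.* Applying (3) to a net with $\max\delta\lesssim M^{-1/(d-1)}$ gives $\mathcal E^*(M)\lesssim M^{-\alpha}$. Conversely, the set $\{|a|\ge1/2\}$ contains $2M$ disjoint balls of radius $\asymp M^{-1/(d-1)}$. At least $M$ of them are holes, so Lemma A.1 gives $\mathcal E^*(M)\gtrsim M^{1-n/(d-1)}=M^{-\alpha}$.

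Apply the last claim of Lemma B.1 along a minimizing sequence of width $M$. This gives $\mathcal E^*(M)-\mathcal E^*(M+1)\gtrsim M^{-\alpha-1}$.

For the reverse inequality, take $|Z|\le M+1$ with $\mathcal E\le2\mathcal E^*(M+1)$. Put $h=K\mathcal E^{1/(d+2)}$, for a constant $K$ to be chosen. By Fubini's theorem,

$$\int\|b\|_{\nu,B(u,h)}^2\,du\lesssim h^{d-1}\mathcal E=K^{-(d+2)}h^n .$$

The set $\{|a|\ge1/2\}$ has volume $\gtrsim1$. Hence some ball $B$ of radius $h$ has $A_B\ge1/2$ and $\|b\|_{\nu,B}^2\lesssim K^{-(d+2)}h^n$.

Fix $K$ so large that alternative (I) of Lemma B.2 fails for this ball. For large $M$ we have $h\le\rho_0$, so (II) gives

$$\mathcal E^*(M)\le\mathcal E+Ch^n\le\mathcal E+C'M^{-\alpha-1}.$$

Now let $\mathcal E$ tend to $\mathcal E^*(M+1)$. $\square$

From now on, put

$$\epsilon=M^{-\alpha-1},\qquad \rho=\epsilon^{1/(n+2k)},\qquad\text{so that}\quad \rho^{2k+2d+6}=\epsilon\rho^5=M^{-\beta}.$$

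**Lemma B.4** (Structure of trained teachers). *There are $c_2,C_2>0$, depending only on $d$ and $k$, such that every trained teacher of large width $M$ satisfies the following.*

*(1) $G\lesssim\epsilon$, $\max_ih_i\lesssim\rho$, and $\max\delta\le C_2\rho$.*

*(2) Every ball $B$ of radius $h$ with $A_B^2h^n\le c_2\epsilon$ has $\|b\|_{\nu,B}^2\gtrsim A_B^2h^n$.*

*Proof.* The teacher's error is small by Lemma B.3, so the cover of Lemma A.2 exists. Also

$$G\le\mathcal E^*(M-1)-\mathcal E^*(M+1)\lesssim\epsilon .$$

Lemmas C.2 and B.1 then give $h_i^{n+2k}\lesssim A_i^2h_i^n\lesssim\epsilon$. This proves (1).

For (2), apply Lemma B.2. Alternative (I) is the claim. Under alternative (II),

$$C_1\big(A_B^2h^n+\|b\|_{\nu,B}^2\big)\ge\mathcal E^*(M-2)-\mathcal E^*(M-1)\ge c\,\epsilon .$$

With $c_2=c/(2C_1)$, this gives $\|b\|_{\nu,B}^2\ge c_2\epsilon\ge A_B^2h^n$. $\square$

### B.2 PROOF OF THEOREM 4.1

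By Lemma B.3, every teacher of width $M$ has $\mathcal E\gtrsim M^{-\alpha}$, so $\tau\lesssim\log M$. If $Z$ contains $N$ independent uniform points, then $\Pr(\delta(u)>y)\le e^{-cNy^{d-1}}$. Integrating this tail gives

$$\mathbb E\int\delta^{d+2}\lesssim N^{-\alpha},\qquad \mathbb E\int\delta^{2d+4}\lesssim N^{-2\alpha}.$$

For part (1), take $N=M$. By (3), $\mathbb E\,\mathcal E\lesssim M^{-\alpha}$ and $\mathbb E\|b\|_1^2\lesssim\mathbb E\big(\int\delta^{d+2}\big)^2\lesssim M^{-2\alpha}$.

For part (2), Lemma B.3 gives

$$\mathcal E\le\mathcal E^*(M-N-1)\le\mathcal E^*(M)+O(NM^{-\alpha-1}),$$

and then (3) gives $\mathbb E\|b\|_1^2\lesssim(MN)^{-\alpha}$. Lemma 4.7 completes both parts. $\square$

### B.3 PROOF OF THEOREM 4.2

The teacher's rate follows from Lemma B.3. By Lemmas B.1 and B.4,

$$\|b\|_1\lesssim\epsilon^{1/2}\sum_ih_i^{3/2}\operatorname{vol}(B_i).$$

Group the balls by dyadic size, $h\le h_i<2h$. On such balls $|a|\lesssim(\epsilon h^{-n})^{1/2}$ by Lemma B.1. Lemma C.2 and bounded overlap bound their total volume, and we obtain

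$$\|b\|_1\lesssim\epsilon^{1/2}\sum_{\text{dyadic }h\lesssim\rho}h^{3/2}\min\big\{1,(\epsilon h^{-n})^{1/(2k)}\big\}.$$

The terms grow geometrically up to $h\asymp\epsilon^{1/n}$, and beyond that are proportional to $h^{(3k-n)/(2k)}$.

If $3k<n$, the scale $\epsilon^{1/n}$ dominates, and $\|b\|_1\lesssim\epsilon^{(d+2)/n}=M^{-\alpha}$. If $3k>n$, the scale $\rho$ dominates, and

$$\|b\|_1\lesssim\epsilon^{1/2}\rho^{5/2}=\rho^{k+d+3}=M^{-\beta/2}.\tag{8}$$

Lemma 4.7 completes the proof. $\square$

### B.4 PROOF OF THEOREM 4.3

Set $s=C_2\rho/\eta$, which is at most $1$ for large $M$. The constant $C_2$ is uniform over $\mathcal F_k$, so $s$ is fixed before the target is chosen. Let $q=u_1^k+s^k$, and let $a$ be either $q$ or $u_1^k$. Both choices give targets in $\mathcal F_k$. By Lemma B.4(1), every trained teacher has $\max\delta\le\eta s$.

Choose $\asymp s^{-(d-2)}$ disjoint balls of radius $h=cs$ centered on $\{u_1=0\}$. For $c\le1$ they lie in $\Sigma$, and each satisfies $h^k\lesssim A_B\le2s^k$. Fix $c$ so small that $A_B^2h^n\le c_2\epsilon$. Lemma B.4(2) then gives

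$$\|b\|_{\nu,\Sigma}^2\gtrsim\rho^{-(d-2)}\rho^{n+2k}=\rho^{2k+d+3}.$$

By Lemma A.3,

$$\xi:=\int\frac aq\,b\gtrsim\rho^{k+d+3}.\tag{9}$$

*Part (1).* Here $a=q$, so $\int b=\xi$. Since $\int a\gtrsim1$, Lemma 4.7 gives $\mathcal E_{\mathsf{ST}}(t)\gtrsim\rho^{2k+2d+6}=M^{-\beta}$ for every $t$.

*Part (2).* Here $a=u_1^k$. If $\int b\ge\xi/2$, the same argument gives the stronger bound $M^{-\beta}$. Otherwise $\int\zeta b\ge\xi/2$, where

$$\zeta=\frac aq-1=-\frac{s^k}{q}.$$

We have $|\zeta|\le1$, and $\|\zeta\|_1\lesssim s$ because $k\ge2$. By (4), $\|\zeta\|_{\mathcal H}^2\lesssim s^{1-2\nu}=s^{-(d+1)}$.

Let $\Pi$ be the projection onto harmonics of degree greater than $k$. The operator $I-\Pi$ has a bounded kernel, so $\sup|\zeta-\Pi\zeta|\lesssim s$. By (8) and (9), $|\langle\zeta-\Pi\zeta,b\rangle|\lesssim s\xi$. For large $M$, therefore,

$$\frac\xi4\le\langle\Pi\zeta,b\rangle=\langle T^{-1}\zeta,\Pi\Lambda r\rangle\lesssim s^{-(d+1)/2}\|\Pi\Lambda r\| .$$

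For $t\ge1$, apply $\Pi$ to (6). We have $\Pi f^*=0$, $0\le\Lambda\le I$, and $1-e^{-t\lambda}\ge\lambda/2$ for $\lambda\in[0,1]$. Hence

$$\mathcal E_{\mathsf{ST}}(t)\ge\tfrac14\|\Pi\Lambda r\|^2\gtrsim\xi^2s^{d+1}\gtrsim\epsilon\rho^{d+6}=M^{-\beta'}.$$

For $t\le1$, we have $\|f_{\mathsf{ST}}(t)\|\le(1-e^{-1})\|f^*\|$, so $\mathcal E_{\mathsf{ST}}(t)\gtrsim1$. $\square$

## C AUXILIARY LEMMAS

**Lemma C.1** (Locality in even dimension). *The operator $T^{-2}$ is a polynomial of degree $\nu$ in the Laplace–Beltrami operator $\Delta$. We have $\mathcal H=H^\nu(\mathbb P)$ and $\|\psi\|_{\mathcal H}\asymp\|\psi\|_{\nu,\mathbb P}$. With $D^{2i}=\Delta^i$ and $D^{2i+1}=\nabla\Delta^i$, there are real constants $\kappa_j$ such that*

$$[\psi,\psi']=\sum_{j=0}^{\nu}\kappa_j\int D^j\psi\cdot D^j\psi' .$$

*In particular, $|[\psi,\psi']|\lesssim\|\psi\|_{\nu,B}\|\psi'\|_{\nu,B}$ if $\psi'$ is supported in $B$.*

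*Proof.* The operator $T$ is a multiple of the cosine transform. Its classical Funk–Hecke multipliers (see Bach, 2017, Appendix D) are

$$\mu_\ell=c_d(-1)^{\ell/2-1}\frac{\Gamma((\ell-1)/2)}{\Gamma((\ell+d+1)/2)},\qquad \ell=0,2,4,\dots,$$

with $c_d>0$. For even $d$, $|\mu_\ell|^{-1}$ is thus proportional to $\prod_{i=0}^{d/2}|\ell+2i-1|$. Pairing the factors in opposite orders gives

$$\mu_\ell^{-2}=c_d'\prod_{i=0}^{d/2}\big(\ell(\ell+d-2)+(2i-1)(d-1-2i)\big)\asymp(1+\ell)^{2\nu}.$$

The eigenvalue of $-\Delta$ in degree $\ell$ is $\ell(\ell+d-2)$. The claims follow from the spectral description of $H^\nu$ and integration by parts. $\square$

**Lemma C.2** (Polynomials). *Let $Ta\in\mathcal F_k$, and let $B'\subset B$ be balls of radii $h'\le h$. Then*

$$A_B\gtrsim h^k,\qquad A_{B'}\gtrsim(h'/h)^kA_B,\qquad \int_Ba^2\gtrsim A_B^2h^{d-1},\qquad \sup_B|\nabla^ja|\lesssim A_Bh^{-j}\quad(j\le2\nu).$$

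*Moreover, $\operatorname{vol}\{|a|\le y\}\lesssim y^{1/k}$, and $\{|a|\ge1/2\}$ contains a ball of radius $\gtrsim1$.*

*Proof.* Multiplying terms by powers of $|u|^2$ makes $a$ homogeneous of degree $k$. In the gnomonic chart at any point, therefore,

$$a=(1+|x|^2)^{-k/2}P(x),\qquad \deg P\le k,\qquad \sup_{|x|\le1}|P|\asymp1 .$$

The four displayed inequalities follow by rescaling and the equivalence of norms on polynomials of degree at most $k$.

The inequality of Brudnyi & Ganzburg (1973) states that $\sup_V|P|\le(4m|V|/|E|)^k\sup_E|P|$ for a convex body $V\subset\mathbb R^m$ and a subset $E$ of positive measure. Applied in finitely many charts, it gives the volume bound. The last claim follows from $\sup|a|\ge1$ and $|\nabla a|\lesssim1$. $\square$

**Lemma C.3** (Zeros lemma; see Duchon, 1978, and Narcowich et al., 2005). *There are $\theta,\rho_0\in(0,1/4)$, depending only on $d$, with the following property. If $B$ has radius $h\le\rho_0$ and $\max_B\delta\le\theta h$, then every $\psi\in\mathcal H_Z$ satisfies*

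$$\sup_B|\psi|\lesssim h^{3/2}\|\psi\|_{\nu,B},\qquad \|\nabla^j\psi\|_{L^2(B)}\lesssim h^{\nu-j}\|\psi\|_{\nu,B}\quad(j\le\nu).$$

*Proof.* Use normal coordinates and rescale $B$ to the unit ball of $\mathbb R^{d-1}$. Write $\tilde\psi$ for the rescaled function. Since $\nu-(d-1)/2=3/2$, the Bramble–Hilbert lemma and Sobolev embedding give a polynomial $P$ of degree less than $\nu$ with

$$\|\tilde\psi-P\|_{H^\nu}+\sup|\tilde\psi-P|\lesssim h^{3/2}\|\psi\|_{\nu,B}.$$

Every point of $B$ is within $2\theta h$ of $Z\cap B$, so the zeros of $\tilde\psi$ are $O(\theta)$-dense in the unit ball. Since $\sup|\nabla P|\lesssim\sup|P|$, for small $\theta$ the maximum of $|P|$ over these zeros is at least $\frac12\sup|P|$. Hence $\sup|P|\lesssim h^{3/2}\|\psi\|_{\nu,B}$.

The same bound follows for $\|\tilde\psi\|_{H^\nu}+\sup|\tilde\psi|$. Scaling back proves the lemma. $\square$
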